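# A short proof of variance reduction under pair-switching rerandomization with i.i.d. units

Claude

*Autonomous unpublished manuscript*

## Abstract

Pair-switching rerandomization exchanges treated and control units until the Mahalanobis distance between the group means of $p$ covariates is at most $a$. The main theorem of Zhu and Liu assumes equal group sizes, an additive treatment effect, and normal differences in means. It states that the design removes at least a fraction $(1-a/p)R^2$ of the variance of the difference-in-means estimator. For fixed units the normality condition cannot hold exactly, so we take the units to be independent and identically distributed (i.i.d.) and condition on the algorithm stopping. In this setting we derive the bound from one identity about a single fixed assignment, without analyzing the Markov chain. The proof is exact in finite samples, does not need equal group sizes, and also covers the sequential design. Two examples show that the bound can fail for fixed units, and for normal units that are independent but not identically distributed.

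## 1. Introduction

Random assignment balances covariates in expectation, but the assignment actually drawn may be badly unbalanced. Morgan and Rubin (2012) studied the remedy of redrawing until the Mahalanobis distance $M$ is at most a threshold $a$. Because this can take many draws, Zhu and Liu (2023) introduced pair-switching rerandomization (PSRR), which reaches an acceptable assignment by exchanging two units at a time. Its output need not be uniform on the acceptable set, so the classical theory does not apply. Lu, Zhang and Zhu (2026) restore uniformity by changing the sampler.

The central guarantee for PSRR itself is Theorem 3 of Zhu and Liu (2023). Under equal group sizes, additivity, and normality, it bounds the proportional variance reduction below by $(1-a/p)R^2$. Their proof computes the whole covariance matrix of the covariate imbalance in five steps:

1. It standardizes the imbalance and obtains mean zero by summing over paths of the chain.
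2. It obtains equal variances from exchangeability.
3. It obtains zero covariances from sign symmetry.
4. It transforms back to the original covariates.
5. It asserts that the design does not affect the residual.

The exchangeability and sign symmetry are inferred from the symmetry of the formula for $M$, which does not by itself imply them (Example 2). Ribeiro Junior (2026) uses the same argument for a Langevin sampler, and Lu et al. (2025) state the same bound for a local search method.

Our first contribution is a shorter proof, which also justifies the one symmetry it uses. We write $M$ as a sum of $p$ squares, chosen so that only the first enters the estimation error. For i.i.d. normal units, these squares are exchangeable given the column space of the centered covariates, and that space is all the algorithm sees. The first square therefore has conditional mean $M/p\le a/p$. Steps 1, 3 and 4 disappear, and so does the need for equal group sizes.

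The sampling assumption needs a comment. Zhu and Liu hold the units fixed and use normality as a working approximation. No fixed population satisfies it exactly, so the literal fixed-unit statement is vacuous. We impose their conditions on i.i.d. units, where they can hold, and prove their inequality with the same constant for every sample size, dimension, threshold, and tuning parameter. We do not prove a large-sample version for fixed units.

The closest earlier argument is the affine invariance method of Rubin and Thomas (1992), applied to rerandomization with random covariates by Morgan and Rubin (2012, Theorem 4.1) and Zhong and Rubin (2024, Theorem 3.1). It rotates the *covariates* and shows that the covariance of the imbalance is multiplied by some constant. Bounding that constant takes a further argument, because $M$ uses the sample covariance matrix. We rotate the *units*, which gives the symmetry and the constant together. This invariance is classical in multivariate analysis (Eaton, 1983, Chapter 7). The split into a linear part and a residual comes from Morgan and Rubin (2012), and the equal division of $M$ among $p$ coordinates is already in Zhu and Liu's proof. Qin et al. (2016) state a reduction of the form $\{1-E(M)/p\}R^2$ for a different design with i.i.d. normal covariates.

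Our second contribution is to obtain the sequential bound from the same identity, again for i.i.d. units, while allowing for the randomness of the last threshold. For completeness we also give brief proofs of the other three theorems of Zhu and Liu, whose numbering we keep. The variance bounds do not depend on them.

Section 2 sets up the notation. Sections 3 and 4 treat the non-sequential and sequential designs, Section 5 gives the examples, and Section 6 concludes. The proofs are in Appendix A, and the main one is in Section A.3.

## 2. Randomized experiments and rerandomization

### 2.1. Framework and notation

Unit $i=1,\dots,n$ has covariates $X_i\in\mathbb R^p$ and potential outcomes $Y_i(1),Y_i(0)$. An assignment is a vector $w\in\{0,1\}^n$ with $n_t\ge1$ ones and $n_c\ge1$ zeros. The average effect $\tau=n^{-1}\sum_i\{Y_i(1)-Y_i(0)\}$ is estimated by $\widehat\tau(w)$, the treated mean minus the control mean of the observed outcomes. The corresponding difference for the covariates is $\overline X_t-\overline X_c$. Complete randomization (CR) draws an assignment uniformly, independently of the units.

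Put $\kappa=1/n_t+1/n_c$, and define $v=v(w)\in\mathbb R^n$ by
$$
v_i=\kappa^{-1/2}\{w_i/n_t-(1-w_i)/n_c\}.
$$
This is a unit vector orthogonal to $\mathbf 1=(1,\dots,1)^{\top}$. The difference in group means of any $y\in\mathbb R^n$ is $\kappa^{1/2}v^{\top}y$.

### 2.2. Rerandomization

Let $X$ be the $n\times p$ covariate matrix and $\widetilde X$ its column-centered version. We assume that $S_{XX}=\widetilde X^{\top}\widetilde X/(n-1)$ is invertible. Let $L$ be the column space of $\widetilde X$, and $P_L$ the orthogonal projection onto it. The Mahalanobis distance is
$$
M(w)=\kappa^{-1}(\overline X_t-\overline X_c)^{\top}S_{XX}^{-1}(\overline X_t-\overline X_c)
=v^{\top}\widetilde XS_{XX}^{-1}\widetilde X^{\top}v=(n-1)\|P_Lv\|^2. \tag{1}
$$
Thus $M$ depends on the covariates only through $L$. An assignment is acceptable if $M(w)\le a$, where $a>0$ is given.

### 2.3. Randomization-based confidence intervals

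Let $W^{\rm obs}$ be the assignment used. Impute the missing outcomes as if every unit had treatment effect $\theta$, and let $\widehat\tau_\theta(w)$ be the resulting difference in means at $w$. Take any assignments $W^1,\dots,W^N$, such as all the acceptable ones or a Monte Carlo sample. Let $\pi(\theta)$ be the fraction of them with $\widehat\tau_\theta(W^b)\ge\widehat\tau_\theta(W^{\rm obs})$. For $0<\alpha<1$, test inversion gives the lower limit $\theta_l=\sup\{\theta:\pi(\theta)\le\alpha\}$, where $\sup\emptyset=-\infty$.

**Theorem 1.** *If $W^b\ne W^{\rm obs}$, let $\theta_b$ be the mean observed outcome of the units that $W^b$ moves out of treatment, minus that of the units it moves into treatment. Otherwise let $\theta_b=-\infty$. Then $\theta_l$ is the $(\lfloor\alpha N\rfloor+1)$th smallest of $\theta_1,\dots,\theta_N$.*

## 3. Pair-switching rerandomization

Given a tuning parameter $\gamma\ge0$, PSRR runs as follows.

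1. Draw $W$ by complete randomization.
2. If $M(W)\le a$, stop and output $W$.
3. Choose uniformly a pair of units with opposite treatments, and exchange their treatments to get $W^*$. Replace $W$ by $W^*$ if $M(W^*)\le M(W)$, and otherwise do so with probability $\{M(W)/M(W^*)\}^\gamma$. Return to step 2.

For some covariate matrices no assignment is acceptable. All moments under PSRR and its sequential version are therefore conditional on the algorithm stopping, an event that we assume has positive probability.

**Theorem 2.** *For any fixed units with $n_t=n_c$, PSRR satisfies $E(\widehat\tau)=\tau$.*

Zhu and Liu's variance bound has three conditions.

- **(i)** The group sizes are equal.
- **(ii)** $Y_i(w_i)=\beta_0+\beta^{\top}X_i+\tau w_i+e_i$ for $w_i=0,1$, where $e_i$ is the residual from the linear projection of $Y_i(0)$ on $(1,X_i)$.
- **(iii)** Under complete randomization, $\widehat\tau$ and $\overline X_t-\overline X_c$ are jointly normal.

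Their statement omits the word "jointly", but their proof uses it to pass from zero correlation to independence. Assuming $\operatorname{var}_{\rm CR}(\widehat\tau)>0$, define
$$
R^2=\beta^{\top}\operatorname{cov}_{\rm CR}(\overline X_t-\overline X_c)\,\beta\big/\operatorname{var}_{\rm CR}(\widehat\tau).
$$

For fixed units, $\overline X_t-\overline X_c$ takes finitely many values and has the nonsingular covariance matrix $\kappa S_{XX}$, so (iii) fails. We therefore let the units $(X_i,Y_i(0),Y_i(1))$ be i.i.d. The projection in (ii) is then the population projection, and moments average over both the units and the assignment. In this setting, the following lemma contains everything we need. It involves no algorithm.

**Lemma 1.** *If the units are i.i.d. and (ii) and (iii) hold, then for every fixed assignment $w$,*
$$
E\big[\{\widehat\tau(w)-\tau\}^2\mid L\big]=\operatorname{var}_{\rm CR}(\widehat\tau)\left\{1-R^2+R^2\,\frac{M(w)}{p}\right\}.
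$$

PSRR selects an assignment with $M\le a$ using only $L$ and independent random numbers. This gives the main theorem.

**Theorem 3.** *If the units are i.i.d. and (ii) and (iii) hold, then, with or without (i),*
$$
\frac{\operatorname{var}_{\rm CR}(\widehat\tau)-\operatorname{var}_{\rm PSRR}(\widehat\tau)}{\operatorname{var}_{\rm CR}(\widehat\tau)}\ \ge\ (1-a/p)R^2 .
$$

## 4. Sequential pair-switching rerandomization

Now let the units arrive in $K$ groups, with $n_{tk}$ treated and $n_{ck}$ control units in group $k$. Let $M_k$ be the Mahalanobis distance computed from the first $k$ groups alone, whose sample covariance matrix is assumed invertible. In particular, $M_K=M$.

At stage $k$, sequential PSRR (SeqPSRR) keeps the earlier assignments and runs steps 1–3 within group $k$, with $M_k$ and $a_k$ in place of $M$ and $a$. The threshold $a_1$ is a constant. Each later $a_k$ is a prescribed bounded function of the value of $M_{k-1}$ reached at the previous stage. Zhu and Liu use a scaled noncentral chi-square quantile, but its form plays no role here.

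**Theorem 4.** *For any fixed units with $n_{tk}=n_{ck}$ for all $k$, SeqPSRR satisfies $E(\widehat\tau)=\tau$.*

Since $a_K$ is generally random, we state the variance bound both conditionally and unconditionally. The two forms agree when $a_K$ is constant.

**Theorem 5.** *If the units are i.i.d. and (ii) and (iii) hold, then*
$$
\frac{\operatorname{var}_{\rm CR}(\widehat\tau)-\operatorname{var}_{\rm SeqPSRR}(\widehat\tau\mid a_K)}{\operatorname{var}_{\rm CR}(\widehat\tau)}\ \ge\ (1-a_K/p)R^2 .
$$
*The same inequality holds for the unconditional variance, with $E(a_K)$ in place of $a_K$.*

## 5. Examples

The first example shows that Theorem 3 cannot be turned into an exact statement about fixed units by deleting (iii), whatever the sample size. It is a form of the no-free-lunch principle in experimental design (see Kallus, 2018).

**Example 1.** Let $n_t=n_c$ and $a<p$, and fix any $X$ that admits an acceptable assignment. Let $r_1,\dots,r_m$ be an orthonormal basis of the vectors orthogonal to both $L$ and $\mathbf 1$, so that $m=n-1-p$. By (1), every acceptable assignment satisfies
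$$
\sum_{j=1}^m(v^{\top}r_j)^2=1-\frac{M}{n-1}>\frac{m}{n-1}.
$$
Hence $m\ge1$, and $E_{\rm PSRR}(v^{\top}r_j)^2>1/(n-1)=E_{\rm CR}(v^{\top}r_j)^2$ for some $j$. Take $Y(1)=Y(0)=r_j$. Then (i) and (ii) hold with $R^2=0$. Both designs are unbiased, so PSRR strictly increases the variance and the bound fails.

The second example shows that (i)–(iii) do not suffice for arbitrary random units, so some sampling assumption is needed.

**Example 2.** Let $n_t=n_c=2$, $p=2$, and $a=3/2$. Let the columns of $X$ be $(g,0,0,0)^{\top}$ and $h=(h_1,\dots,h_4)^{\top}$, where $g,h_1,\dots,h_4$ are independent standard normal variables. Put $Y_i(1)=Y_i(0)=X_{i1}$. For every assignment, $\overline X_t-\overline X_c\sim N(0,\operatorname{diag}(1/4,1))$, and its first coordinate is $\widehat\tau=\pm g/2$. Thus (i)–(iii) hold with $R^2=1$.

At $h=(0,0,1,-1)^{\top}$, the assignment $(1,1,0,0)$ has $M=1<a$, so by continuity PSRR stops with positive probability. The space $L$ does not depend on $g\ne0$, so the whole run is independent of $g$. Hence $\widehat\tau\sim N(0,1/4)$ under both designs. The reduction is $0$, whereas $(1-a/p)R^2=1/4$.

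If we fix $g=1$ and this $h$, only $(1,1,0,0)$ and its complement are acceptable, since the others have $M=5/2$. Under PSRR the two standardized covariate differences are then $\pm1$ and $0$. They are not exchangeable, although $M$ is the sum of their squares.

## 6. Discussion

The proof of Theorem 3 uses two properties of PSRR: it sees the units only through $L$, and its output has $M\le a$. For i.i.d. units satisfying (ii) and (iii), the bound therefore holds for every design with these properties, including classical rerandomization and the local search of Lu et al. (2025). When such a design is unbiased, the reduction is exactly $\{1-E(M)/p\}R^2$.

The choice of basis also shortens the argument within Zhu and Liu's working approximation. Equation (3) below is pure algebra and holds for fixed units, with $\kappa s^2=R^2\operatorname{var}_{\rm CR}(\widehat\tau)$. Suppose one grants, as they do, that the standardized differences are exchangeable, and that the residual difference is independent of them and unaffected by the design. Squaring (3) then gives the bound at once. Justifying those assumptions asymptotically for fixed units is a separate problem, which neither their paper nor this one addresses.

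## Appendix A. Proofs of the main results

### A.1. Proof of Theorem 1

Computations of this kind for shift effects go back at least to Gabriel and Hall (1983). Let $Y$ be the vector of observed outcomes, so that the imputed control outcomes are $Y-\theta W^{\rm obs}$. If $W^b$ moves $m_b\ge1$ units in each direction, then
$$
\widehat\tau_\theta(W^b)-\widehat\tau_\theta(W^{\rm obs})=\kappa\,(W^b-W^{\rm obs})^{\top}(Y-\theta W^{\rm obs})=\kappa\, m_b(\theta-\theta_b).
$$
Hence $N\pi(\theta)=\#\{b:\theta_b\le\theta\}$. This count is at most $\alpha N$ exactly when $\theta$ is below the $(\lfloor\alpha N\rfloor+1)$th smallest $\theta_b$. ∎

### A.2. Proof of Theorems 2 and 4

We use the complementation symmetry of Morgan and Rubin (2012) and Zhu and Liu (2023), applied to all groups at once. Theorem 2 is the case $K=1$. Swap the labels "treated" and "control" throughout a run. This preserves the law of each initial draw, the set of pairs available at each step, and every value of every $M_k$. It therefore preserves all thresholds, acceptance probabilities, and stopping decisions. So $W$ and $\mathbf 1-W$ have the same law, $E(W_i)=1/2$, and $E(\widehat\tau)=\tau$. ∎

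### A.3. Proof of Lemma 1 and Theorem 3

We use two classical facts.

- **(F1)** If a sum of independent real random variables is normal, then each summand is normal, with constants counted as normal (Cramér, 1936). This serves only to translate condition (iii).
- **(F2)** The ordered orthonormal $p$-tuples in a Euclidean space carry exactly one probability law that is invariant under orthogonal maps, called the uniform law (Eaton, 1983, Chapter 7). Permuting the $p$ vectors commutes with these maps, so it preserves this law.

*What (iii) means.* Since the units are i.i.d., $(\overline X_t-\overline X_c,\widehat\tau-\tau)$ has the same law under CR as under any fixed assignment. For a fixed assignment it is a sum of nonzero multiples of the independent vectors $(X_i,Y_i(0))$. Applying (F1) to each linear combination shows that these vectors are normal. Hence $e=(e_1,\dots,e_n)^{\top}$ is independent of $X$ and has i.i.d. centered entries. Write $\Sigma=\operatorname{cov}(X_1)$ and $\sigma^2=\operatorname{var}(e_1)$. Then $\operatorname{cov}_{\rm CR}(\overline X_t-\overline X_c)=\kappa\Sigma$, and
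$$
\operatorname{var}_{\rm CR}(\widehat\tau)=\kappa(\beta^{\top}\Sigma\beta+\sigma^2),\qquad R^2=\frac{\beta^{\top}\Sigma\beta}{\beta^{\top}\Sigma\beta+\sigma^2}. \tag{2}
$$

*Proof of Lemma 1.* Fix an invertible $p\times p$ matrix $B$ with first column $\beta$; if $\beta=0$, take $B=I$. Gram–Schmidt applied to the columns of $\widetilde XB$ gives an orthonormal basis $Q=(q_1,\dots,q_p)$ of $L$ with $\widetilde X\beta=\sqrt{n-1}\,s\,q_1$, where $s=(\beta^{\top}S_{XX}\beta)^{1/2}$. Put $Z_j=\sqrt{n-1}\,v^{\top}q_j$. By (1) and (ii),
$$
M(w)=Z_1^2+\dots+Z_p^2,\qquad \widehat\tau(w)-\tau=\kappa^{1/2}(sZ_1+v^{\top}e). \tag{3}
$$

Let $U$ be any orthogonal $n\times n$ matrix with $U\mathbf 1=\mathbf 1$. The normal matrices $UX$ and $X$ have the same mean and covariance, and hence the same law. Replacing $X$ by $UX$ keeps $s$ and replaces $Q$ by $UQ$. By (F2), applied in $\mathbf 1^{\perp}$, the law of $Q$ given any positive-probability event about $s$ is uniform. Thus $Q$ is independent of $s$ and has exchangeable columns.

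Permuting the columns leaves $L$ unchanged, so the $p$ quantities $E(Z_j^2\mid L)$ are equal. They sum to $M(w)$, so each is $M(w)/p$. Now square the second identity in (3). Since $E(s^2)=\beta^{\top}\Sigma\beta$, and $e$ is centered and independent of $X$,
$$
E\big[\{\widehat\tau(w)-\tau\}^2\mid L\big]=\kappa\left\{\beta^{\top}\Sigma\beta\,\frac{M(w)}p+\sigma^2\right\}.
$$
By (2), this is the claim. ∎

*Proof of Theorem 3.* Let $\omega$ denote the algorithm's random numbers, which are independent of the units. By (1), the pair $(L,\omega)$ determines whether the algorithm stops and which $W$ it outputs. Applying Lemma 1 on each of the finitely many events $\{W=w\}$ gives, on the event of stopping,
$$
E\big\{(\widehat\tau-\tau)^2\mid L,\omega\big\}=\operatorname{var}_{\rm CR}(\widehat\tau)\big\{1-R^2+R^2M(W)/p\big\}. \tag{4}
$$
Average over this event and use $M(W)\le a$. The result follows because a variance is at most the mean squared error. ∎

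### A.4. Proof of Theorem 5

Restricting the vectors of $L$ to the first $k$ groups and centering them again gives the centered column space of those groups. By (1), every function $M_k$ is therefore determined by $L$. So $(L,\omega)$ determines the whole run, including $a_K$, and (4) holds with $M(W)\le a_K$. Averaging (4) given $a_K$ proves the first claim, and averaging it over the whole event of stopping proves the second. ∎
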